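# Gradient Clipping Provably Trains Deep and Recurrent Networks Whose Gradients Explode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient clipping was introduced to deal with exploding gradients. Yet its existing guarantee for deep networks needs a learning rate so small that clipping is unnecessary. We prove that it trains wide feedforward and recurrent networks to zero loss at every learning rate below $2$ on the mean squared loss. This bound does not depend on the depth, the sequence length or the slope of the activation, and it can exceed the stability limit at initialization by a factor exponential in the depth. The loss never spikes, and the gradients of the trained network no longer explode. The result holds for smooth saturating activations, Gaussian initialization with all layers trained, a small clipping threshold and slightly noisy full gradients. Training at such rates must leave the neighbourhood of initialization where the PL\* condition is known. We prove that PL\* holds along the trajectory of a gradient method at distances where it fails on balls.

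## 1 Introduction

The gradient of a deep or recurrent network can grow exponentially with the number of layers or time steps (Pascanu et al., 2013; Schoenholz et al., 2017). Gradient descent is then stable only at an exponentially small learning rate. The standard remedy is to keep an ordinary learning rate and clip the gradient.

Tucat et al. (2024) proved that a regularized form of clipping, $\delta$-GClip, trains wide networks of any depth to zero loss. Their proof assumes $\eta<1/\beta$, where $\eta$ is the learning rate and $\beta$ is the smoothness of the loss near initialization. Plain gradient descent already converges in that range, and $1/\beta$ is exponentially small when gradients explode. So their theorem leaves open whether clipping does the job it was designed for.

A sharper analysis near initialization cannot settle this. At an ordinary learning rate, every minimizer near initialization is unstable. To converge, the algorithm must change the tangent kernel by an exponentially large factor. One then has to show that the kernel does not become singular on the way.

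### Summary of Results

We study the algorithm of Tucat et al. (2024) and allow $\delta=0$, which is standard clipping.

**Definition 1 ($\delta$-GClip).** Let $\eta,\gamma>0$ and $\delta\in[0,1)$. Given estimates $\hat g_t$ of the gradient at $w_t$, the iterates are
$$w_{t+1}=w_t-h(\hat g_t)\,\hat g_t,\qquad h(g)=\eta\min\Big\{1,\max\Big\{\delta,\frac{\gamma}{\|g\|}\Big\}\Big\}.$$

Informally, Theorem 2.1 says the following. *On a sufficiently wide network with a saturating activation, clipping reaches zero loss at a learning rate independent of the depth. It also brings the network's gradients down to a size independent of the depth.*

Its proof rests on Theorem 2.2, which applies to many optimizers. *At width $m$, the PL\* condition holds along any trajectory of length $O(\sqrt m)$ that a gradient method produces, although it fails on balls of that radius.*

The argument has three parts.

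1. A gradient method learns almost nothing about the incoming weights of a saturated unit, so it cannot target them. Along a short trajectory, a constant fraction of every layer therefore stays saturated.
2. These units give a fixed output layer that interpolates the data throughout training. Comparing with it bounds the accumulated loss.
3. Clipping confines the instability to a small oscillation, whose centre moves downhill on the largest kernel eigenvalue. With the bound from part 2, this keeps the trajectory short, as part 1 requires.

### Organization

Section 2 states the theorems and Section 3 reviews earlier work. Section 4 proves Theorem 2.1, and Section 5 lists what remains open. Appendix A proves Theorem 2.2.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors, including the vector $w\in\mathbb R^p$ of all weights. It is the operator norm for linear and multilinear maps. $B(w,R)$ is a closed ball. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, never depend on $m,\gamma,\delta$ or the noise level $\theta$. We write $o(1)$ for quantities that vanish as $m\to\infty$, uniformly in the admissible $\gamma,\delta,\theta$.

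## 2 The Main Results

### 2.1 Theory for $\delta$-GClip with Exploding Gradients

**Definition 2 (Networks).** A network of width $m$ has output $f(w;x)=\langle a,\alpha^L\rangle/\sqrt m$, where $\alpha^1,\dots,\alpha^L\in\mathbb R^m$ are defined in one of two ways.

* *Feedforward:* $\alpha^0=x\in\mathbb R^{m_0}$ and $\alpha^l=\sigma(W^l\alpha^{l-1}/\sqrt{m_{l-1}})$, with $m_l=m$ for $l\ge1$.
* *Recurrent:* $x=(x^1,\dots,x^L)$ with tokens $x^l\in\mathbb R^{m_0}$, $\alpha^0=0$, and $\alpha^l=\sigma(W\alpha^{l-1}/\sqrt m+Vx^l/\sqrt{m_0})$.

All weights start as independent $\mathcal N(0,1)$ variables, and all are trained. For data $(x_i,y_i)_{i\le n}$, put
$$F(w)=(f(w;x_i))_{i\le n},\qquad r=F-y,\qquad \mathcal L=\tfrac12\|r\|^2,$$
$$J=DF,\qquad K=JJ^\top,\qquad \lambda(w)=\lambda_{\max}(K(w)).$$

At a point of zero loss, $\lambda$ is the largest eigenvalue of the Hessian, known as the *sharpness*. Wherever $K\succeq\mu I$, the PL\* inequality $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ holds.

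**Assumption 1.** The activation $\sigma$ is smooth and $|\sigma|\le1$. For some $b>0$, it equals a constant $\sigma_-$ on $(-\infty,-b]$ and a different constant $\sigma_+$ on $[b,\infty)$.

Hard tanh and hard sigmoid with rounded corners are examples, at any gain. No monotonicity or bound on the slope is required.

**Assumption 2.** We have $n\ge2$. Feedforward inputs are nonzero and pairwise non-parallel. In the recurrent case all tokens are nonzero, and any two sequences have non-parallel tokens at some position.

**Assumption 3.** With $g_t=\nabla\mathcal L(w_t)$, the estimate is $\hat g_t=g_t+\theta\|g_t\|\xi_t$. The $\xi_t$ are uniform on the unit sphere, and independent of each other and of $w_0$.

**Theorem 2.1 (Clipping Trains Networks with Exploding Gradients).** *Let Assumptions 1–3 hold. Fix any $L$, any labels, any $\varepsilon\in(0,1)$ and any*
$$0<\eta<2/n .$$
*There are $c,C>0$ such that, for all sufficiently large $m$ and all*
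$$0\le\delta\le c,\qquad 0<\theta\le m^{-65},\qquad 0<\gamma\le\theta^2,$$
*the following hold for $\delta$-GClip with probability at least $1-\varepsilon$.*

*(a) The iterates converge to a point $w_\infty$ with $\mathcal L(w_\infty)=0$.*

*(b) The loss decreases until a time $t_0\le C/\gamma$. After that, $\mathcal L(w_t)\le C\gamma^2$ and $\sum_{t\ge t_0}\mathcal L(w_t)\le Cm$.*

*(c) $\lambda(w_\infty)\le2/\eta+\varepsilon$. In particular, $\|\nabla_wf(w_\infty;x_i)\|^2\le2/\eta+\varepsilon$ for every $i$.*

For the mean loss $\mathcal L/n$, the condition on the learning rate reads $\eta<2$. We have not optimized the exponent $65$.

**Remark (the gradients do explode).** Let $\sigma_\pm=\pm1$ and $b\le1/4$, and let all inputs or tokens have norm $\sqrt{m_0}$. By the tangent kernel recursion, $K_{ii}(w_0)$ converges in probability to a limit that is at least $\prod_{l\le L}\mathbb E\,\sigma'(Z_l)^2$, where $Z_l$ is the limiting Gaussian pre-activation (Jacot et al., 2018; Yang, 2020; Alemohammad et al., 2021). By induction, each $Z_l$ has variance in $[1/2,2]$, so its density exceeds $0.27$ on $[-b,b]$. Cauchy–Schwarz gives $\int\sigma'^2\ge2/b$. Hence, with probability $1-o(1)$,
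$$\lambda(w_0)\ge\|\nabla_wf(w_0;x_i)\|^2\ge(2b)^{-L}.$$
So $\eta=1/n$ is exponentially larger than the stability limit $2/\lambda(w_0)$. By part (c), training reduces the squared gradient norms from at least $(2b)^{-L}$ to at most $2n+\varepsilon$.

**Remark (the bound $2/n$).** If $\sigma\ge1-\epsilon$ everywhere, the output layer alone gives $\lambda\ge n(1-\epsilon)^2$ at all weights. So for each $\eta>2/n$ there is an admissible activation for which every global minimizer is linearly unstable.

### 2.2 The PL\* Condition Along Trajectories

**Definition 3.** An algorithm is *zero-respecting with perturbation $\Xi$* if $w_t=w_0+U_t+\Xi_t$, with $U_0=\Xi_0=0$, and:

* $(U_t,\Xi_t)$ is a measurable function of $(F(w_s),J(w_s))_{s<t}$ and an independent random seed;
* $U_t$ vanishes on the incoming weights of a hidden unit whenever $J(w_s)$ vanishes on them for all $s<t$.

A time $t$ is *$R$-short* if $\|\Xi_s\|\le1$ for all $s\le t$, and $w_0,\dots,w_t$ lie within distance $1$ of some curve that starts at $w_0$ and has length at most $R\sqrt m$.

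Mini-batch SGD, momentum, clipping and Adam, without weight decay, all qualify with $\Xi=0$. The curve may be chosen in hindsight.

**Theorem 2.2 (PL\* Along Trajectories).** *Let Assumptions 1 and 2 hold. For every $R>0$ there are $\mu,c,C>0$, independent of the labels and the algorithm, such that the following holds for any algorithm of Definition 3 with probability at least $1-Ce^{-cm}$.*

*For every $R$-short time $t$, there is a set $I$ of units whose outputs $\alpha^L_j=(\alpha^L_j(x_i))_{i\le n}$ are the same at $w_0,\dots,w_t$, and*
$$K(w_t)\succeq\frac1m\sum_{j\in I}\alpha_j^L(\alpha_j^L)^\top\succeq\mu I_n .$$

**Remark.** The corresponding statement for balls is false. If $\sigma(0)=0$ and $y\ne0$, setting $a$ and the input weights to zero gives a critical point with positive loss. Its distance from $w_0$ is about $\sqrt{(m_0+1)m}$.

## 3 Related Works

**Literature Review of Gradient Clipping.** Zhang et al. (2020) and Koloskova et al. (2023) analyze clipping under the condition $\|\nabla^2\mathcal L\|\le L_0+L_1\|\nabla\mathcal L\|$. Lobanov and Koloskova (2026) remove the stochastic bias under a strong growth condition. These results need $\eta=O(1/L_0)$. Since $L_0$ bounds the sharpness of every minimizer, including those near initialization, they share the restriction of Tucat et al. (2024). Geiping et al. (2022) use aggressive clipping to stabilize full-batch training in experiments. Wu and Su (2023) suggest that clipping regularizes by allowing convergence at larger learning rates.

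**Review of Training Beyond the Stability Limit.** The closest work is Arora, Li and Panigrahi (2022). They show that perturbed normalized gradient descent oscillates across the manifold of minimizers and follows a flow that reduces sharpness. We take from them this mechanism, the use of a projection onto the manifold, and the use of a small perturbation. Their theorem concerns a fixed loss and a finite horizon, and it assumes a nondegenerate manifold and a simple top eigenvalue. We prove nondegeneracy along the whole trajectory and need no eigengap. The latter matters because top eigenvalues merge in practice (Cohen et al., 2024).

Lewkowycz et al. (2020) analyze the catapult effect in a simple model, at rates within a constant factor of the stability limit. MacDonald et al. (2025) and Gan (2026) prove convergence at the edge of stability from starting points near the minimizers. We know of no earlier global guarantee for deep or recurrent networks with exploding gradients at a depth-independent learning rate.

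**Review of the PL\* Condition.** Liu, Zhu and Belkin (2022) prove PL\* on a ball of radius $R$ at width $\tilde\Omega(R^{6L+2})$. The guarantee of Allen-Zhu, Li and Song (2019) for recurrent networks also stays near initialization. Away from that regime, Chen, Vanden-Eijnden and Bruna (2022) prove a PL inequality when a single hidden layer is trained. Chen, Yang, Zhao and Gu (2025) prove that features stay linearly independent at infinite width after finitely many steps. Theorem 2.2 holds at finite width, with all layers trained, and its bound does not depend on the number of steps.

We borrow three further ideas. The notion of a zero-respecting algorithm is from Carmon et al. (2020). Comparison with a fixed linear predictor is the classical analysis of least mean squares (Cesa-Bianchi et al., 1996). The potential in Lemma 4.4 adapts the sign-flipping device of Bartlett, Long and Bousquet (2023).

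## 4 Proof of the Main Result

### 4.1 Preparatory Lemmas

Let $\mathcal I$ be the event that every initial weight matrix has norm at most $3\sqrt m$ and $\|a_0\|\le2\sqrt m$. Standard Gaussian bounds give $\mathbb P(\mathcal I)\ge1-Ce^{-cm}$.

**Lemma 4.1 (Derivatives).** *On $\mathcal I$, for each fixed $R$, the derivatives of orders $1$ to $4$ of $w\mapsto\alpha^l(x_i)$ and of $F$ are bounded on $B(w_0,R\sqrt m)$, uniformly in $m$.*

Let $\Lambda$ be the resulting bound for $\lambda$ on $B(w_0,\sqrt m)$. Fix
$$E=\frac5{2-\eta n},\qquad R=1+\sqrt{8\eta(E+2)\Lambda},$$
and take $\mu$ from Theorem 2.2 for this $R$. All later constants may depend on $R$ and $\mu$.

Since $\mathbb E\mathcal L(w_0)\le(n+\|y\|^2)/2$, we have $\mathcal L(w_0)\le C$ with probability at least $1-\varepsilon/2$. We work on this event and on $\mathcal I$. Below, "with high probability" means outside a further event of probability $o(1)$.

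Write $h_t=h(g_t)$ and $r_t=r(w_t)$. Let $\nu\le\infty$ be the first time $t$ at which one of the following fails:
$$\|w_t-w_0\|\le R\sqrt m+1,\qquad K(w_t)\succeq\mu I,\qquad \sum_{s<t}h_s\|r_s\|^2\le(E+1)m. \tag{1}$$
The main task is to show that $\nu=\infty$.

Let $d_t=w_t-w_{t+1}$. Because $h(\hat g_t)=h_t(1+O(\theta))$, we have $d_t=h_tg_t+O(\theta h_t\|g_t\|)$. By rotational symmetry, the conditional mean of $d_t$ is parallel to $g_t$. Therefore
$$d_t=\bar h_tg_t+\zeta_t,\qquad \bar h_t=h_t(1+O(\theta)),\qquad \|\zeta_t\|\le C\theta h_t\|g_t\|, \tag{2}$$
where the $\zeta_t$ are martingale differences. So Definition 3 applies with $\Xi_t=-\sum_{s<t}\zeta_s$.

By (1), $\sum_{s<\nu}\|\zeta_s\|^2\le C\theta^2m$. For any predictable linear maps $Q_s$ of norm at most $C\sqrt m$, the martingale $\sum_{s<t\wedge\nu}Q_s\zeta_s$ thus has second moment at most $C\theta^2m^2$. It converges almost surely, and Doob's inequality gives, with high probability,
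$$\sup_{t\le\nu}\Big\|\sum_{s<t}Q_s\zeta_s\Big\|\le m^{-3}. \tag{3}$$
We use (3) for three choices of $Q_s$.

**Lemma 4.2 (Accumulated Loss).** *With high probability, every $R$-short $t\le\nu$ satisfies $\sum_{s<t}h_s\|r_s\|^2\le Em$.*

**Lemma 4.3 (Confinement).** *Let $t_0$ be the first time with $\|g_t\|<C_0\gamma$, for a suitable constant $C_0$. Then $t_0\wedge\nu\le C/\gamma$. Up to that time the loss decreases and the path has length at most $C$. For $t_0\le t<\nu$ we have $\|r_t\|\le C\gamma$ and $h_t\ge c$.*

The next four lemmas concern the case $t_0<\nu$. Set
$$\kappa=\theta^{1/13}\le m^{-5},\qquad N=2\lceil\kappa^{-4}\rceil .$$
Then $p\le1/\kappa$ for large $m$, and $N\gamma=o(1)$. By Lemma 4.1, $K\succeq\mu I/2$ within a fixed distance of each $w_t$ with $t<\nu$. Hence the last bounds of Lemma 4.3, and the local estimates below, remain valid for $2N$ steps after $\nu$. Over this extended range, (1) gives
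$$\sum_{t\ge t_0}\|g_t\|^2\le Cm. \tag{4}$$

Near these iterates, $\mathcal M=\{F=y\}$ is a manifold of codimension $n$. By the implicit function theorem, the nearest-point projection $\pi$ onto it is defined there and has bounded first and second derivatives. The bounds depend only on $\mu$ and Lemma 4.1. Put
$$q_t=\pi(w_t),\qquad z_t=w_t-q_t,\qquad H_t=\nabla^2\mathcal L(q_t)=J(q_t)^\top J(q_t),\qquad\lambda_t=\lambda(q_t).$$
Let $P_t$ be the orthogonal projection onto the tangent space $\ker H_t$. We have
$$\|z_t\|\asymp\|r_t\|\asymp\|g_t\|\asymp\|d_t\|\le C\gamma,\qquad \|g_{t+1}\|\le C\|g_t\|.$$

These vectors are almost surely nonzero. Indeed, $w_0$ has a density, the direction of each step has a density on the sphere, and a ray in such a direction almost surely misses a manifold of codimension $n\ge2$.

**Lemma 4.4 (Alternation).** *Let $e_t=d_t+d_{t+1}$. Then $\sum_{t_0\le t<\nu+N}\|e_t\|^2\le C\theta m$.*

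**Lemma 4.5 (The Top Direction Cannot Stay Hidden).** *Fix $c_1,C_1>0$. Let a symmetric matrix $H$ with $\|H\|\le C_1$, and its largest eigenvalue $\lambda$, be known at a stopping time $t$. Say that step $s$* lags *if $g_s,g_{s+1}\neq0$ and*
$$\|g_{s+1}-g_s+Hd_s\|\le C_1\theta^2\|g_s\|,\qquad h_s\lambda-1\ge\max\Big\{c_1,\ \frac{\|g_{s+1}\|}{\|g_s\|}+c_1\kappa\Big\}.$$
*Given the past, the probability that steps $t,\dots,t+N-1$ all lag is at most $C\kappa$.*

**Lemma 4.6 (Alignment).** *Let $\rho_t=\|H_td_t-\lambda_td_t\|/\|d_t\|$. With high probability, $\sum_{t_0\le t<\nu}\rho_t\|g_t\|^2\le m^{-3}$.*

**Lemma 4.7 (Drift).** *Let $\omega_s=\|d_s\|^2/(4\lambda_s)$. With high probability there are unit vectors $v_s\in\mathbb R^n$ with the following property. Put $\ell_s(w)=v_s^\top K(w)v_s$ and $G_s=P_s\nabla\ell_s(q_s)$. Then for all finite $t\in[t_0,\nu]$,*
$$\Big\|q_t-q_{t_0}+\sum_{t_0\le s<t}\omega_sG_s\Big\|\le Cm^{-3},\qquad \sum_{t_0\le s<t}\omega_s\big(\lambda_s-\ell_s(q_s)\big)\le Cm^{-3}.$$

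**Lemma 4.8 (The Trajectory Is Short).** *With high probability, every finite $t\le\nu$ is $R$-short.*

The lemmas are proved in Section 4.3.

### 4.2 Proof of Theorem 2.1

*Parts (a) and (b).* Work on the events of Theorem 2.2 and Lemmas 4.2 and 4.8, and suppose $\nu<\infty$. By Lemma 4.8, $\nu$ is $R$-short, which gives the first condition of (1) at time $\nu$. Theorem 2.2 gives the second, and Lemma 4.2 gives the third. This contradicts the definition of $\nu$, so $\nu=\infty$.

Part (b) now follows from Lemma 4.3 and (4). In particular, $r_t\to0$ and $z_t\to0$. Equations (7) and (8) below give $q_{t+1}-q_t=-P_t\zeta_t+O(\|g_t\|^2)$. The martingale part converges, and the rest is summable by (4). So $w_t$ converges, which proves (a).

*Part (c).* Suppose that $\nu=\infty$ and $\lambda(w_\infty)>2/\eta+\varepsilon$. For all large $t$ and all $s\ge t$, clipping is inactive, $\|w_s-q_t\|\le\gamma$, and $\eta\lambda_t-1\ge1+\eta\varepsilon/2$. So the first lagging condition holds with $H=H_t$, and
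$$g_{s+1}=(I-\eta H_t)g_s+O(\theta\|g_s\|).$$

The eigenvalues of $\eta H_t-I$ are at least $-1$, and only $n$ of them differ from $-1$. Hence some interval $(\beta_1,\beta_2)\subset[1,\eta\lambda_t-1]$ of length at least $\eta\varepsilon/(2n+2)$ contains none. Let $\Pi$ project onto the eigenvalues that are at least $\beta_2$. For a small constant $c_2$, consider the cone
$$\|\Pi g\|\ge c_2\|(I-\Pi)g\|.$$
If $g_s$ lies in this cone, then
$$\|\Pi g_{s+1}\|\ge(\beta_2-C\theta)\|\Pi g_s\|,\qquad c_2\|(I-\Pi)g_{s+1}\|\le(\beta_1+C\theta)\|\Pi g_s\|.$$
The gradient would then stay in the cone and grow geometrically, contradicting $g_s\to0$. So it never enters the cone.

Outside the cone, $\|g_{s+1}\|\le\frac12(\beta_1+\beta_2)\|g_s\|$ if $c_2$ is small enough. Thus, for every large $t$, the $N$ steps starting at $t$ all lag relative to $H_t$. For each fixed $t$ this has probability at most $C\kappa$, by Lemma 4.5. By Fatou's lemma, the supposed event has probability at most $C\kappa=o(1)$.

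The total failure probability is at most $\varepsilon/2+o(1)$. ∎

### 4.3 Proofs of the Lemmas

**Proof of Lemma 4.1.** Applying $\sigma$ coordinatewise defines a map whose $k$-th derivative has norm at most $\|\sigma^{(k)}\|_\infty$. This is because the norm of a coordinatewise product is at most the product of the norms. The map $(W,\alpha)\mapsto W\alpha/\sqrt m$ is bilinear. Its derivatives are bounded on the ball, since $\|\alpha\|\le\sqrt m$ and $\|W\|\le(3+R)\sqrt m$. The same holds for the output layer, and the input terms are linear with bounded norm. Apply the chain rule and induct on $l$. ∎

**Proof of Lemma 4.2.** Take the set $I$ of Theorem 2.2 at time $t$. The Gram matrix of its features is at least $\mu I_n$. So there is an output layer $a^*$, supported on $I$, which has $\|a^*\|^2\le\|y\|^2/\mu$ and fits the labels with the hidden weights of *every* $w_s$, $s\le t$.

Since $F$ is linear in $a$ and $|\sigma|\le1$,
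$$\langle\nabla_a\mathcal L(w_s),a_s-a^*\rangle=\|r_s\|^2,\qquad\|\nabla_a\mathcal L(w_s)\|^2\le n\|r_s\|^2.$$
Let $\zeta_s^a$ be the output-layer part of $\zeta_s$. By (2), $h_s\le\eta$ and $\|g_s\|\le C\|r_s\|$,
$$\|a_{s+1}-a^*\|^2\le\|a_s-a^*\|^2-(2-\eta n-C\theta)h_s\|r_s\|^2-2\langle\zeta^a_s,a_s-a^*\rangle .$$
Sum over $s<t$. Apply (3) to $\sum\langle\zeta_s^a,a_s\rangle$, and separately to $\sum\zeta_s$, so that $a^*$ need not be predictable. This gives
$$(2-\eta n-C\theta)\sum_{s<t}h_s\|r_s\|^2\le4m+O(\sqrt m),$$
which proves the claim for large $m$. ∎

**Proof of Lemma 4.3.** While the loss is bounded and $t<\nu$, the Hessian of $\mathcal L$ is bounded within distance $1$ of $w_t$. If $\|g_t\|\ge C_0\gamma$, then $h_t\le\eta\max\{\delta,1/C_0\}$. For small $\delta$ and large $C_0$, Taylor's theorem and (2) give
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac12h_t\|g_t\|^2.$$
Together with $\|g_t\|^2\ge2\mu\mathcal L(w_t)$, this yields
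$$\tfrac12\eta\gamma\le\|d_t\|\le C\Big(\sqrt{\mathcal L(w_t)}-\sqrt{\mathcal L(w_{t+1})}\Big).$$
Summing proves the claims up to $t_0\wedge\nu$.

A step with $\|g_t\|<C_0\gamma$ starts with $\|r_t\|=O(\gamma)$ and has length $O(\gamma)$, so it ends with $\|r_{t+1}\|=O(\gamma)$. Every other step decreases the loss. Hence $\|r_t\|$ and $\|g_t\|$ are $O(\gamma)$ from $t_0$ onwards, and so $h_t\ge c$. ∎

**Proof of Lemma 4.4.** Define
$$\Phi(g)=\eta\int_0^{\|g\|}\min\{s,\max\{\delta s,\gamma\}\}\,ds.$$
The integrand is nondecreasing and $1$-Lipschitz. So $\Phi$ is even and convex, and its gradient $h(g)g$ is $\eta$-Lipschitz. Every such function satisfies
$$\Phi(g')\ge\Phi(g)+\langle\nabla\Phi(g),g'-g\rangle+\frac1{2\eta}\|\nabla\Phi(g')-\nabla\Phi(g)\|^2.$$
Taking $g=g_t$ and $g'=-g_{t+1}$, and using (2), gives
$$\Phi(g_{t+1})-\Phi(g_t)\ge-\langle d_t,g_t+g_{t+1}\rangle+\frac{\|e_t\|^2}{2\eta}-C\theta\|g_t\|^2 .$$
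By the trapezoid rule,
$$-\langle d_t,g_t+g_{t+1}\rangle=2\mathcal L(w_{t+1})-2\mathcal L(w_t)+O(\|d_t\|^3).$$
So $\Psi_t=\Phi(g_t)-2\mathcal L(w_t)$ satisfies
$$\frac{\|e_t\|^2}{2\eta}\le\Psi_{t+1}-\Psi_t+C\theta\|g_t\|^2.$$
Sum this, using $|\Psi_t|\le C\gamma^2$ and (4). ∎

**Proof of Lemma 4.5.** Let $u$ be a unit eigenvector for $\lambda$. Put $A_s=\langle u,g_s\rangle/\|g_s\|$ and $k_s=h_s\lambda/(h_s\lambda-1)$. On a lagging step, $k_s\in[1,C]$. Taking the component of $g_{s+1}$ along $u$ gives
$$|A_{s+1}|\ge(1+c\kappa)\,\big|A_s+\theta k_s\langle u,\xi_s\rangle+O(\theta^2)\big|. \tag{5}$$

Let $D=C_2\theta/\kappa$ with $C_2$ large. Once $|A_s|\ge D$, each lagging step multiplies $|A_s|$ by at least $1+c\kappa/2$. But $|A_s|\le1$, while $D(1+c\kappa/2)^{N/2}>1$. So if all $N$ steps lag, then $|A_s|<D$ for $t\le s\le t+N/2$. For these $s$, (5) gives
$$A_{s+1}^2\ge A_s^2+Z_s-C\theta^2D,\qquad Z_s=2\theta k_sA_s\langle u,\xi_s\rangle+\theta^2\langle u,\xi_s\rangle^2 .$$
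Therefore
$$\sum_{t\le s<t+N/2}Z_s\le D^2+CN\theta^2D\le\frac{N\theta^2}{4p},$$
where the last step uses $N/p\ge\kappa^{-3}$ and $pD=o(1)$.

Replace the predictable coefficient $k_sA_s$ by zero unless $g_s\ne0$, $|A_s|<D$ and $h_s\lambda-1\ge c_1$. This changes nothing on the event in question. Now $Z_s$ has conditional mean $\theta^2/p$ and conditional variance at most $C\theta^2D^2/p$. The last display puts the sum at no more than half its mean. By Chebyshev's inequality, this has probability at most
$$\frac{CpD^2}{N\theta^2}\le\frac{Cp}{N\kappa^2}\le C\kappa.\qquad∎$$

**Proof of Lemma 4.6.** Cover $[t_0,\nu)$ by consecutive windows of $N$ steps. The *weight* of a window is the sum of $\|g_s\|^2$ over it. Call the window starting at $t$ *steady* if the sum of $\|e_s\|$ over it is at most $\kappa^2\|g_t\|$.

*Unsteady windows.* Here every $\|g_s\|$ is at most $C\kappa^{-2}\sum\|e_{s'}\|$. By Cauchy–Schwarz, the weight and $N\|g_t\|^2$ are both at most $CN^2\kappa^{-4}\sum\|e_{s'}\|^2$. By Lemma 4.4, these bounds total at most $C\kappa^{-12}\theta m=C\kappa m$.

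*Steady windows.* Here $d_s=\pm d_t+O(\kappa^2\|g_t\|)$ for $t\le s\le t+N$, so the weight is $\asymp N\|g_t\|^2$. With (4) and the unsteady case, this shows that
$$\sum_{\text{all windows}}N\|g_t\|^2\le Cm. \tag{6}$$

Summing the steps of a steady window in pairs gives $\|w_s-q_t\|\le C\gamma$ throughout it. So the first lagging condition holds with $H=H_t$. Put $\hat\lambda_s=1/h_s+1/h_{s+1}$. By (2),
$$H_td_s=g_s-g_{s+1}+O(\theta^2\|g_t\|)=\hat\lambda_sd_s+O(\kappa^2\|g_t\|).$$
It follows that $\hat\lambda_s=\hat\lambda_t+O(\kappa^2)$ and $\hat\lambda_t\le\lambda_t+O(\kappa^2)$. There are two cases.

* If $\hat\lambda_t\ge\lambda_t-\kappa$, then $\rho_s=O(\kappa)$ throughout the window, because $H_s=H_t+O(\gamma)$. By (4), these windows contribute at most $C\kappa m$ to the sum in the lemma.
* If $\hat\lambda_t<\lambda_t-\kappa$, then
$$c\le\frac{\|g_{s+1}\|}{\|g_s\|}=\frac{h_s}{h_{s+1}}+O(\kappa^2)=h_s\hat\lambda_s-1+O(\kappa^2)\le h_s\lambda_t-1-c\kappa,$$
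so all $N$ steps lag. Since $N\|g_t\|^2$ is known when the window starts, Lemma 4.5 and (6) bound the expected total weight of these windows by $C\kappa m$.

As $\rho_s\le C$ always, $\mathbb E\sum\rho_s\|g_s\|^2\le C\kappa m\le Cm^{-4}$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 4.7.** *One step.* Since $P_tH_t=0$, Taylor expansion at $q_t$ gives
$$P_tg_t=\tfrac12P_t\nabla^3\mathcal L(q_t)[z_t,z_t]+O(\|g_t\|^3). \tag{7}$$
In particular, $\|P_td_t\|=O(\theta\|g_t\|)$. The normal part of the step does not change the projection, that is, $\pi(w_t-(I-P_t)d_t)=q_t$. Also, $D\pi=P_t+O(\|g_t\|)$ within distance $O(\|g_t\|)$ of $q_t$. Hence
$$q_{t+1}-q_t=-\bar h_tP_tg_t-P_t\zeta_t+O(\theta\|g_t\|^2). \tag{8}$$

Define the bilinear map $B_t(u,u')=P_t\nabla^3\mathcal L(q_t)[H_t^+u,u']$, where $H^+=J^\top K^{-2}J$ is the pseudoinverse. It is bounded and Lipschitz in $q_t$. The vector $z_t$ is normal and $g_t=H_tz_t+O(\|g_t\|^2)$, so $\bar h_tz_t=H_t^+d_t+O(\theta\|g_t\|)$. Then (7) gives
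$$\bar h_tP_tg_t=\tfrac12B_t(d_t,z_t)+O(\theta\|g_t\|^2).$$

*Two steps.* We have $z_{t+1}=z_t-d_t+O(\theta\|g_t\|)$ and $d_{t+1}=-d_t+e_t$. Hence
$$B_t(d_t,z_t)+B_{t+1}(d_{t+1},z_{t+1})=B_t(d_t,d_t)+O\big(\theta\|g_t\|^2+\|e_t\|\|g_t\|\big).$$
Sum this over time. The boundary terms are $O(\gamma^2)$, and the errors total $O(\sqrt\theta\,m)$ by (4) and Lemma 4.4. Using (8), and (3) with $Q_s=P_s\mathbf 1_{s\ge t_0}$, we obtain
$$q_t-q_{t_0}=-\tfrac14\sum_{t_0\le s<t}B_s(d_s,d_s)+O(m^{-3}). \tag{9}$$

*The direction of the drift.* Suppose $\rho_s$ is below a small constant. Evaluate all derivatives at $q_s$, and put $u=d_s/\|d_s\|$ and $v_s=Ju/\|Ju\|$. From $H_su=\lambda_su+O(\rho_s)$ we get, with errors $O(\rho_s)$,
$$H_s^+u\approx u/\lambda_s,\qquad Ju\approx\sqrt{\lambda_s}\,v_s,\qquad J^\top v_s\approx\sqrt{\lambda_s}\,u.$$
For a unit tangent vector $u'$ we have $Ju'=0$. Also $r(q_s)=0$. Therefore
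$$\nabla^3\mathcal L[u,u,u']=2\langle Ju,D^2F[u,u']\rangle=2\langle v_s,D^2F[J^\top v_s,u']\rangle+O(\rho_s)=\langle\nabla\ell_s,u'\rangle+O(\rho_s).$$
This gives
$$\tfrac14B_s(d_s,d_s)=\omega_sG_s+O(\rho_s\|g_s\|^2),\qquad 0\le\lambda_s-\ell_s(q_s)\le C\rho_s.$$
If $\rho_s$ is not small, both bounds hold trivially for any unit $v_s$. Now apply (9) and Lemma 4.6. ∎

**Proof of Lemma 4.8.** The bound on $\Xi$ follows from (3), and Lemma 4.3 covers $t\le t_0$. Let $t_0<t\le\nu$.

We have $\|g_s\|^2\le\lambda(w_s)\|r_s\|^2$ and $\lambda(w_s)=\lambda_s(1+O(\gamma))$. So $\omega_s\le\frac\eta2h_s\|r_s\|^2$, and (1) gives
$$\sum_{t_0\le s<t}\omega_s\le\Omega:=\tfrac12\eta(E+2)m .$$
Fix a small constant $\Delta$. Split $[t_0,t]$ into at most $3\Omega/\Delta$ consecutive blocks, each with $\sum\omega_s\le\Delta$. This is possible because $\omega_s=O(\gamma^2)$. By Lemma 4.7, $q$ moves by at most $C\Delta+o(1)$ within a block. For small $\Delta$, all iterates of a block are therefore within distance $1$ of its first projected point.

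Let $s,k$ lie in one block. Since $F(q_s)=F(q_k)$, the normal part of $q_s-q_k$ at $q_k$ is $O(\|q_s-q_k\|^2)$. Hence
$$\lambda_s\ge\ell_k(q_s)\ge\ell_k(q_k)+\langle G_k,q_s-q_k\rangle-C\|q_s-q_k\|^2 .$$
Put $Y_k=q_{t_0}-\sum_{t_0\le j<k}\omega_jG_j$, so that $Y_k=q_k+O(m^{-3})$. Expanding the square gives
$$\|Y_{k+1}-q_s\|^2-\|Y_k-q_s\|^2\le2\omega_k\big(\lambda_s-\ell_k(q_k)+C\|q_k-q_s\|^2+Cm^{-3}\big).$$
Sum from $k=s$, use the second bound of Lemma 4.7, and absorb the quadratic term by taking $\Delta$ small. For all $s\le s'$ in the block, we get
$$\max_{s\le k\le s'}\|q_k-q_s\|^2\le4\Delta\Big(\lambda_s-\min_{s\le k\le s'}\lambda_k\Big)+Cm^{-3}. \tag{10}$$

Apply (10) twice, with $s'$ the end of the block. First let $s$ minimize $\lambda_k$ over the block. Since $\lambda$ is Lipschitz, this gives $\lambda_{\rm end}\le\min_k\lambda_k+Cm^{-3/2}$. Then let $s$ be the start of the block, to get
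$$\|q_{\rm end}-q_{\rm start}\|^2\le4\Delta(\lambda_{\rm start}-\lambda_{\rm end})+Cm^{-3/2}.$$

The differences telescope over the $O(m)$ blocks. Also $\lambda_{t_0}\le\Lambda$, because $\|q_{t_0}-w_0\|\le C\le\sqrt m$. So the squared displacements sum to at most $5\Delta\Lambda$ for large $m$. By Cauchy–Schwarz, the polygon through the block endpoints has length at most
$$\sqrt{(3\Omega/\Delta)(5\Delta\Lambda)}\le(R-1)\sqrt m .$$
Adding the initial path from $w_0$ to $q_{t_0}$, which has bounded length, gives the required curve. ∎

## 5 Conclusion

For wide networks with saturating activations, clipping allows a learning rate that is limited only by the output layer. Training converges to zero loss and removes the gradient explosion. With one hidden layer, saturated units stay saturated automatically, so the comparison in Lemma 4.2 is essentially enough for convergence. With depth or recurrence their inputs move, and clipping is what lets us control that movement.

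The result has four limitations.

* The activation must saturate exactly, so unmodified tanh and ReLU are not covered.
* The required width grows very quickly with $L$, and $\gamma$ is polynomially small in the width.
* Theorem 2.1 uses slightly perturbed full gradients. Theorem 2.2 already covers exact and mini-batch gradients, but for them we lack an analogue of Lemma 4.8.
* We do not claim a speed-up over gradient descent at a tiny stable rate, or that unclipped descent can never recover from its instability.

## Appendix A. A Proof of the PL\* Condition Along Trajectories

From Section 4, this appendix uses only the event $\mathcal I$ and Lemma 4.1.

Fix one feedforward layer, or the recurrent layer. Each of its units is evaluated at finitely many *sites* $e$. These are the samples $i$ in the feedforward case and the pairs $(i,l)$ in the recurrent case. A unit with incoming row $u$ has pre-activation $\langle u,\chi_e(w)\rangle$, where, respectively,
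$$\chi_i=\frac{\alpha^{l-1}(x_i)}{\sqrt{m_{l-1}}},\qquad\chi_{(i,l)}=\Big(\frac{\alpha^{l-1}(x_i)}{\sqrt m},\frac{x_i^l}{\sqrt{m_0}}\Big).$$
Let $X$ be a constant bounding every $\|\chi_e\|$.

A *pattern* $\tau$ assigns a sign $\tau_e$ to each site. Define
$$S_t(\tau)=\{u:\ \tau_e\langle u,\chi_e(w_s)\rangle>b+X\text{ for all }e\text{ and all }s\le t\}.$$
Let $I_t(\tau)$ be the set of units whose *initial* row lies in $S_t(\tau)$. We call them the *survivors*. Write $\mathsf G$ for the standard Gaussian measure on rows, and $t_\Xi$ for the first time with $\|\Xi_t\|>1$.

If $t<t_\Xi$, every survivor is strictly saturated, with outputs $\sigma_{\tau_e}$, at $w_0,\dots,w_t$. To see this, induct on $s$. Saturation before time $s$ makes $J$ vanish on the unit's row, so $U_s$ vanishes there. The perturbation $\Xi_s$ then changes its pre-activations by at most $X$.

The sets $S_t(\tau)$ depend on the rows themselves, so the law of large numbers does not apply directly. The first lemma replaces it.

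**Lemma A.1.** *Fix $\tau$ and $c\in(0,1)$. With probability at least $1-(2/e)^{cm/2}$, every $t<t_\Xi$ with $\mathsf G(S_t(\tau))\ge c$ has $|I_t(\tau)|\ge cm/2$.*

*Proof.* Drop $\tau$ from the notation, and first take a feedforward layer. Reveal the seed and all initial weights outside the layer. Let $S_{-1}$ be the whole space and $I_{-1}$ the set of all units. At stage $t$, reveal $I_t$ and the initial rows of the units in $I_{t-1}\setminus I_t$. We claim that, for $t<t_\Xi$:

1. $U_t$, $\Xi_t$ and $S_t$ are known before stage $t$.
2. After stage $t$, the survivors' initial rows are conditionally independent with law $\mathsf G(\cdot\mid S_t)$.

Argue by induction. Given statement 1 at stage $t$, statement 2 follows from its predecessor, because we only test independent rows against a known set and reveal those that fail. After stage $t$ we can compute $F(w_t)$ and $J(w_t)$. Indeed, the survivors' outputs are known, and their rows enter $J$ only multiplied by $\sigma'=0$. So $U_{t+1}$ and $\Xi_{t+1}$ are known. The vectors $\chi_e(w_{t+1})$ depend only on lower layers, so $S_{t+1}$ is known too.

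In the recurrent case, split stage $t$ into $L$ sub-stages, and impose the constraints of the sites $(i,l)$ at sub-stage $l$. A unit that has survived so far has known outputs at positions below $l$, and all other rows have been revealed. So $\chi_{(i,l)}(w_t)$ is known before sub-stage $l$. The same induction applies, and what follows is read with sub-stages as the time steps.

Given the past, $|I_t|$ is therefore binomial with parameters $|I_{t-1}|$ and $\mathsf G(S_t)/\mathsf G(S_{t-1})$. Stop just before the first stage with $t\ge t_\Xi$ or $\mathsf G(S_t)<c$; both conditions are known in advance. The binomial generating function shows that
$$M_t=\Big(1-\frac{c}{2\,\mathsf G(S_t)}\Big)^{|I_t|}$$
is a nonnegative martingale, with $M_{-1}\le e^{-cm/2}$. If $|I_t|<cm/2$, then $M_t\ge2^{-cm/2}$. The maximal inequality gives the result. ∎

A *strict pattern* of a finite family of nonzero vectors $(\psi_e)$ is a pattern $(\operatorname{sign}\langle u,\psi_e\rangle)_e$ with no zero entry. By perturbing $u$, every strict pattern of a subfamily extends to the whole family.

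**Lemma A.2.** *If $\psi_1,\dots,\psi_k$ are nonzero and pairwise non-parallel, then the vectors $(\sigma_{\tau_i})_{i\le k}$, as $\tau$ ranges over their strict patterns, span $\mathbb R^k$.*

*Proof.* Choose $u$ orthogonal to $\psi_i$ and to no other $\psi_j$. For small $s>0$, the patterns of $u\pm s\psi_i$ differ only at $i$. The two output vectors then differ by $\sigma_+-\sigma_-\ne0$ times the $i$-th basis vector. ∎

**Lemma A.3.** *Work on $\mathcal I$, and let $t$ be $R$-short. Fix nonzero vectors $(\psi_e)$ that do not depend on $m$. Suppose that some set of coordinates of a fresh row $u\sim\mathsf G$ includes all coordinates that multiply the input, and contributes exactly $\langle\tilde u,\psi_e\rangle$ to $\langle u,\chi_e(w_s)\rangle$ for all $e$ and $s\le t$. Suppose that $\tilde u$ is a function of those coordinates, with independent centred Gaussian entries whose variances lie in $[c,1]$.*

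*Then $\mathsf G(S_t(\tau))\ge c'$ for every strict pattern $\tau$ of $(\psi_e)$, where $c'>0$ is deterministic and independent of $m$ and $t$.*

*Proof.* The trajectory is held fixed and only $u$ is random. Let $\varphi_e(w)$ be the restriction of $\chi_e(w)$ to the remaining coordinates. It has norm at most $1$, and by Lemma 4.1 it is $(C/\sqrt m)$-Lipschitz on $B(w_0,R\sqrt m+1)$. With $\Gamma$ the curve of Definition 3,
$$\max_{s\le t}|\langle u,\varphi_e(w_s)\rangle|\le|\langle u,\varphi_e(w_0)\rangle|+\int_\Gamma|\langle u,d\varphi_e\rangle|+\frac{C\|u\|}{\sqrt m}.$$
The right side has mean at most $1+CR+C$. By Markov's inequality there is a constant $C'$ such that, with probability at least $1/2$, the left side is at most $C'$ at every site. This event is independent of $\tilde u$.

The set of $\tilde u$ with $\tau_e\langle\tilde u,\psi_e\rangle>b+X+C'$ for all $e$ is open and nonempty. Its probability is bounded below, uniformly over the allowed variances. When both events occur, $u\in S_t(\tau)$. ∎

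### A.1 Proof of Theorem 2.2

Call a pattern *abundant* if there is $c>0$ such that, with probability at least $1-Ce^{-cm}$, it has at least $cm$ survivors at every $R$-short time. Distinct patterns have disjoint sets of survivors. So the survivors of a family of abundant patterns enter a fresh Gaussian row through the independent variables
$$\tilde u_\tau=\frac1{\sqrt m}\sum_{j\in I_t(\tau)}u_j,$$
whose variances lie in $[c,1]$. The input coordinates, divided by $\sqrt{m_0}$, have variance $1/m_0$.

*Feedforward networks.* Put $\psi^1_i=x_i$. Let $\mathcal P_l$ be the strict patterns of $(\psi_i^l)_i$, and put $\psi_i^{l+1}=(\sigma_{\tau_i})_{\tau\in\mathcal P_l}$. These objects depend only on the inputs and $\sigma_\pm$. By Lemma A.2 and induction, $\psi^{l+1}_1,\dots,\psi^{l+1}_n$ are linearly independent for every $l\ge1$.

Lemmas A.3 and A.1 show that the patterns of $\mathcal P_1$ are abundant in layer $1$. If those of $\mathcal P_l$ are abundant in layer $l$, their survivors contribute $\langle\tilde u,\psi_i^{l+1}\rangle$ to the next layer. The same two lemmas then show that the patterns of $\mathcal P_{l+1}$ are abundant in layer $l+1$. So the last layer has abundant patterns whose output vectors span $\mathbb R^n$.

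*Recurrent networks.* Put $\mathcal P_0=\emptyset$. Given $\mathcal P_k$, define
$$\psi^k_{(i,l)}=\Big(x_i^l,\ \big(\sigma_{\tau_{(i,l-1)}}\big)_{\tau\in\mathcal P_k}\Big),$$
with second block zero when $l=1$. Let $\mathcal P_{k+1}$ be the strict patterns of this family. The tokens and the survivors of $\mathcal P_k$ contribute $\langle\tilde u,\psi^k_e\rangle$ at site $e$. By Lemmas A.3 and A.1 and induction, all patterns in $\mathcal P_1,\dots,\mathcal P_L$ are abundant.

If $\psi^k_{(i,l)}$ and $\psi^k_{(i',l)}$ are non-parallel, then so are $\psi^{k+1}_{(i,l+1)}$ and $\psi^{k+1}_{(i',l+1)}$, by Lemma A.2 applied to those two vectors. For $i\ne i'$, start at a position $l$ where the tokens are non-parallel, with $k=l-1$. This shows that the vectors $\psi^{L-1}_{(i,L)}$ are pairwise non-parallel. By Lemma A.2, the outputs at position $L$ of the patterns in $\mathcal P_L$ span $\mathbb R^n$.

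*The kernel bound.* In either case, let $I$ be the union of the sets $I_t(\tau)$ over $\tau\in\mathcal P_L$. These units have constant outputs up to time $t$. Each vector of a fixed spanning set occurs among those outputs at least $cm$ times. Hence
$$\frac1m\sum_{j\in I}\alpha^L_j(\alpha^L_j)^\top\succeq\mu I_n$$
for a constant $\mu>0$. This sum is the contribution of the weights $(a_j)_{j\in I}$ to $K(w_t)$, and the contribution of the other weights is positive semidefinite. ∎
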